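\documentclass[11pt]{article}

\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\TXs}[1]{\overline{T}_{X,#1}}
\newcommand{\TYs}[1]{\overline{T}_{Y,#1}}
\newcommand{\muXs}[1]{\widetilde{\mu}_{X,#1}}

\title{On the limits of iterated equilibrium distributions:\\
a short proof for the Gamma and Weibull families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorems of Arab, Hadjikyriakou and
Oliveira on the pointwise limits of the iterated equilibrium distributions of Gamma
and Weibull variables. The iterated tail at $x$ is an average, over $u$, of the
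density ratio $f(u+x)/f(u)$, with weights that move off to infinity. One elementary
estimate then handles both families and all values of their parameters.
\end{abstract}

\section{Introduction}

The equilibrium distribution of a lifetime is obtained by integrating its tail and
normalizing. It is the stationary residual life of renewal theory, and its iterates
encode the stop-loss moments used in insurance. The study of these iterates after
many steps goes back to Harkness and Shantaram~\cite{HS69}. Arab, Hadjikyriakou and
Oliveira~\cite[Theorems~18 and~23]{AHO19} identified the pointwise limits for two
standard families. With unit scale, the iterated tail at $x>0$ tends to $e^{-x}$ for
every Gamma distribution. For a Weibull distribution it tends to $0$, $e^{-x}$ or
$1$, according as the shape parameter is greater than, equal to or less than~$1$.
Our purpose is to prove these results by a single short argument.

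We adopt the notation of \cite{AHO19}. In all that follows, $X$ is a nonnegative
random variable with density $f_X$, tail $\overline{F}_X$ and finite moments of all
orders. Gamma and Weibull variables meet these requirements.

\begin{definition}
\label{def:iter}
Put $\TXs{1}=\overline{F}_X$ and, for integers $s\geq 1$ and $x\geq 0$,
\[
\muXs{s}=\int_0^\infty \TXs{s}(t)\,dt,
\qquad
\TXs{s+1}(x)=\frac{1}{\muXs{s}}\int_x^\infty \TXs{s}(t)\,dt .
\]
The distribution with tail $\TXs{s}$ is called the $s$-iterated distribution induced
by $X$.
\end{definition}

The proofs in \cite{AHO19} use a different method for each family and for each side
of the shape value~$1$. For the Gamma family, integer shapes are computed first.
Other shapes are reached through an iterated failure rate order, monotonicity results
of Arab and Oliveira~\cite{AO18}, and a recursion in the shape. For the Weibull
family, the tools are repeated integration by parts, counting of sign changes and
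Stirling's formula.

Two general lines of work are also close to our subject. The first concerns limits
of rescaled iterates; see Harkness and Shantaram~\cite{HS69}, Vardi et
al.~\cite{VSL81} and Jedidi et al.~\cite{JBH16}. The last paper relates such limits
to those of the rescaled power-biased laws $u^nf_X(u)\,du/\dE X^n$. To reach the
results of \cite{AHO19} in this way, one finds the scale of the biased laws, proves
that they concentrate at that scale, and then undoes the rescaling. In the second
line of work, Corro~\cite{Cor08} and Zb\u{a}ganu~\cite{Zb10} obtain exponential
limits from the behavior of the failure rate at infinity, the latter by treating
monotone failure rates first and then comparing in the failure rate
order.\footnote{The account of \cite{Cor08,Zb10} rests on their opening passages and
on recollection; it has not been checked against the full texts.}

What we offer is therefore the proof, and we claim no novelty for the limits. We use
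the same biased laws as in \cite{JBH16}, but the function that we average against
them does not depend on $n$. It is then enough to know that they leave every bounded
interval, which takes one line. No moment asymptotics, rescaling, stochastic order or
monotonicity is needed.

The starting point is Cauchy's formula for repeated integrals, which is well known in
this setting (see \cite[Lemma~2]{AO18}). We include its proof.

\begin{lemma}
\label{lem:rep}
For every integer $n\geq 0$ and every $x\geq 0$,
\begin{equation}
\label{eq:rep}
\TXs{n+1}(x)=\frac{1}{\dE X^n}\int_0^\infty u^n f_X(u+x)\,du .
\end{equation}
\end{lemma}

\begin{proof}
The integral equals $I_n(x)=\int_x^\infty (t-x)^nf_X(t)\,dt$, so the claim is that
$\TXs{n+1}=I_n/I_n(0)$. This holds for $n=0$. By Tonelli's theorem,
\begin{equation}
\label{eq:step}
\int_x^\infty I_n(y)\,dy
=\int_x^\infty f_X(t)\int_x^t (t-y)^n\,dy\,dt=\frac{I_{n+1}(x)}{n+1}.
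\end{equation}
Hence, if the claim holds for $n$, then $\TXs{n+2}$ is a constant multiple of
$I_{n+1}$, and $\TXs{n+2}(0)=1$ determines the constant.
\end{proof}

Section~2 turns (\ref{eq:rep}) into a convergence criterion, which is applied to the
Gamma family in Section~3 and to the Weibull family in Section~4. The whole proof of
the two limit theorems consists of Lemma~\ref{lem:rep}, Theorem~\ref{thm:ratio} and
one density ratio for each family. The corollaries and remarks record consequences
and play no part in it.

\section{Limits of iterated distributions}

When $f_X$ is positive, (\ref{eq:rep}) is the mean of $f_X(u+x)/f_X(u)$ under the
probability density $u^nf_X(u)/\dE X^n$. As $n$ grows, only large values of $u$
contribute to this mean. The proof below is the classical splitting argument by which
an averaging method is shown to preserve limits (see Hardy~\cite[Chapter~III]{Har49}).

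\begin{theorem}
\label{thm:ratio}
Assume $X$ has finite moments of all orders and a density that is positive on
$(0,+\infty)$, and fix $x\geq 0$. If $f_X(u+x)/f_X(u)$ has a finite limit $L$ as
$u\rightarrow+\infty$, then
\[
\lim_{s\rightarrow+\infty}\TXs{s}(x)=L .
\]
\end{theorem}

\begin{proof}
Given $\varepsilon>0$, choose $M>0$ such that
$|f_X(u+x)-Lf_X(u)|\leq\varepsilon f_X(u)$ for $u>M$. By (\ref{eq:rep}),
\[
\left|\TXs{n+1}(x)-L\right|
\leq\frac{1}{\dE X^n}\int_0^\infty u^n\left|f_X(u+x)-Lf_X(u)\right|du
\leq\frac{(1+L)M^n}{\dE X^n}+\varepsilon ,
\]
where we split the integral at $M$ and used, on $[0,M]$, that $u^n\leq M^n$ and that
$f_X$ has total mass~$1$. Since $\dE X^n\geq(2M)^n\,\overline{F}_X(2M)$ and
$\overline{F}_X(2M)>0$, the right-hand side tends to $\varepsilon$, which was
arbitrary.
\end{proof}

A criterion in terms of the failure rate, of the kind discussed in the introduction,
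is a special case.

\begin{corollary}
Assume $X$ is unbounded, has finite moments of all orders, and has a failure rate
$r_X=f_X/\overline{F}_X$ that tends to $\lambda\in[0,+\infty]$ at infinity. Then
$\TXs{s}(x)\rightarrow e^{-\lambda x}$ for every $x>0$, where $e^{-\infty}=0$.
\end{corollary}

\begin{proof}
Let $Y$ have the positive density $\overline{F}_X/\dE X$. Its moments
$\dE Y^n=\dE X^{n+1}/((n+1)\dE X)$ are finite, and $\TYs{s}=\TXs{s+1}$.
Theorem~\ref{thm:ratio} applies to $Y$, because
$f_Y(u+x)/f_Y(u)=\exp\bigl(-\int_u^{u+x}r_X(t)\,dt\bigr)\rightarrow e^{-\lambda x}$.
\end{proof}

\section{Iterated distributions for the Gamma family}

We write $\Gamma(\alpha,\theta)$ for the distribution on $(0,+\infty)$ whose density
is proportional to $u^{\alpha-1}e^{-u/\theta}$.

\begin{theorem}[Theorem~18 and Corollary~19 in Arab et al.~\cite{AHO19}]
\label{thm:gamma}
If $X$ has distribution $\Gamma(\alpha,\theta)$ with $\alpha,\theta>0$, then
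$\lim_{s\rightarrow+\infty}\TXs{s}(x)=e^{-x/\theta}$ for every $x\geq 0$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:ratio}, noting that, as $u\rightarrow+\infty$,
\[
\frac{f_X(u+x)}{f_X(u)}=\left(1+\frac{x}{u}\right)^{\alpha-1}e^{-x/\theta}
\longrightarrow e^{-x/\theta}. \qedhere
\]
\end{proof}

Convergence of the densities, stated for integer shapes in
\cite[Corollary~11]{AHO19}, follows for all shapes.

\begin{corollary}
If $X$ has distribution $\Gamma(\alpha,\theta)$ with $\alpha,\theta>0$, then the
density $\TXs{s}(x)/\muXs{s}$ of the $(s+1)$-iterated distribution tends to
$\theta^{-1}e^{-x/\theta}$ for every $x\geq 0$.
\end{corollary}

\begin{proof}
By (\ref{eq:rep}) and by (\ref{eq:step}) at $x=0$,
\[
\muXs{s}=\frac{\dE X^s}{s\,\dE X^{s-1}}=\frac{\theta(\alpha+s-1)}{s}
\longrightarrow\theta .
\]
Theorem~\ref{thm:gamma} gives the limit of the numerator.
\end{proof}

\begin{remark}
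For $n\geq 1$, the integral in (\ref{eq:rep}) is the stop-loss moment
$\dE(X-x)_+^n$. Thus Theorem~\ref{thm:gamma} is equivalent to the approximation in
\cite[Remark~20]{AHO19}: for fixed $x\geq 0$ and $n\rightarrow+\infty$,
\[
\dE(X-x)_+^n\sim e^{-x/\theta}\,\theta^n\,\frac{\Gamma(\alpha+n)}{\Gamma(\alpha)} .
\]
\end{remark}

\section{Iterated distributions for the Weibull family}

The Weibull density with shape $\alpha$ and scale $\theta$ is proportional to
$u^{\alpha-1}e^{-(u/\theta)^\alpha}$ on $(0,+\infty)$. The three limits below
correspond to the three possible limits of $u^{\alpha-1}$ at infinity.

\begin{theorem}[Theorem~23 in Arab et al.~\cite{AHO19}]
\label{thm:weibull}
If $X$ has a Weibull distribution with shape $\alpha>0$ and scale $\theta>0$, then,
for every $x>0$,
\[
\lim_{s\rightarrow+\infty}\TXs{s}(x)=
\begin{cases}
0 & \mbox{if }\alpha>1,\\
e^{-x/\theta} & \mbox{if }\alpha=1,\\
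1 & \mbox{if }\alpha<1.
\end{cases}
\]
\end{theorem}

\begin{proof}
By the mean value theorem, $(u+x)^\alpha-u^\alpha=\alpha x\xi^{\alpha-1}$ for some
$\xi\in(u,u+x)$, so
\[
\frac{f_X(u+x)}{f_X(u)}=\left(1+\frac{x}{u}\right)^{\alpha-1}
\exp\left(-\frac{\alpha x\,\xi^{\alpha-1}}{\theta^\alpha}\right).
\]
As $u\rightarrow+\infty$, this tends to $0$, $e^{-x/\theta}$ or $1$ in the three
respective cases, and Theorem~\ref{thm:ratio} applies.
\end{proof}

For $\alpha<1$, the argument in \cite{AHO19} also produces an exponential lower bound
that holds for all $x$ simultaneously (see Remark~24 there). This bound can be
recovered from the pointwise limit.

\begin{corollary}
Let $X$ have a Weibull distribution with shape $\alpha<1$, and let $\beta>0$. There
is an $s_0$ such that $\TXs{s}(x)\geq e^{-\beta x}$ for all $s\geq s_0$ and all
$x\geq 0$.
\end{corollary}

\begin{proof}
Up to an additive constant, $\log f_X(u)=(\alpha-1)\log u-(u/\theta)^\alpha$, which
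is convex. By (\ref{eq:rep}) and H\"older's inequality, $\log\TXs{s+1}$ is convex on
$[0,+\infty)$ for each $s\geq1$. By Definition~\ref{def:iter}, it vanishes at $0$ and
has right derivative $-1/\muXs{s}$ there. Hence $\TXs{s+1}(x)\geq e^{-x/\muXs{s}}$
for all $x\geq0$. Finally, $\muXs{s}\rightarrow+\infty$ by
Theorem~\ref{thm:weibull} and Fatou's lemma.
\end{proof}

\begin{remark}
For fixed $x>0$, Theorem~\ref{thm:weibull} says that $\dE(X-x)_+^n$ is asymptotic to
$\dE X^n=\theta^n\Gamma(1+n/\alpha)$ when $\alpha<1$, and is $o(\dE X^n)$ when
$\alpha>1$. The assertion in \cite[Remark~24]{AHO19} that the residual moments tend
to zero for $\alpha>1$ must be read in this normalized sense, since
$\dE(X-x)_+^n\geq 2^n\,\overline{F}_X(x+2)\rightarrow+\infty$.
\end{remark}

\end{document}
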